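\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ass}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\partial}
\newcommand{\pb}{\bar{p}_{n}}
\newcommand{\ph}{\hat{p}_{n}}
\newcommand{\tes}{\hat{\theta}_{p,n}}
\newcommand{\qbic}{\mathrm{QBIC}}
\newcommand{\bic}{\mathrm{BIC}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\Var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\sumj}{\sum_{j=1}^{n}}

\title[The sharp range of lag orders for the QBIC]{The sharp range of lag orders for quasi-Bayesian model comparison in prewindowed generalized linear models}
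\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Eguchi's quasi-Bayesian information criterion (QBIC) replaces the penalty $p\log n$ by the log-determinant of the observed information. We determine how many lags it can compare in a distributed lag model whose input is zero before time one. We assume exponentially $\alpha$-mixing data with bounded moments of all orders, an asymptotically centered non-degenerate input, a finite optimal order and uniformly bounded parameter spaces. The working models, which may be misspecified, range over a class containing logistic and Gaussian regression.

The penalty for $p$ lags is shown to be $(1+o_{p}(1))\,p\log(n-p)$, uniformly as $n-p\to\infty$. The QBIC is consistent whenever the largest candidate order $\pb$ satisfies $n-\pb\to\infty$, however slowly. This cannot be improved: in Eguchi's logistic example the condition is also necessary, although the BIC stays consistent with $\pb=n$. The obstruction at $n-\pb=m$ is expressed through the $m$ smallest zeros of the power series whose coefficients are the inputs.
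\end{abstract}

\maketitle

\section{Introduction}

Generalized linear models (GLMs) are often fitted to time series by regressing a response on the present and past values of an input. The number of values to include must then be chosen from the data.

Let $(Z_{j},Y_{j})_{j=1}^{n}$ be the inputs and responses, and put $Z_{j}=0$ for $j\leq0$. This convention is called prewindowing. The model of order $p$ has the explanatory vector $X_{j,p}=(Z_{j},\ldots,Z_{j-p+1})'$ and a logarithmic quasi-likelihood $\HH_{p,n}$ with maximizer $\tes$. The Bayesian choice of $p$ maximizes the integral of $\exp\HH_{p,n}$ against a prior. For fixed dimension, Eguchi \cite[Theorem 3.2]{Egu} expanded the logarithm of this integral under mixing and misspecification. The expansion leads to
\begin{align}
\qbic_{n}(p)=-2\HH_{p,n}(\tes)+\log\det\big(-\p_{\theta}^{2}\HH_{p,n}(\tes)\big),\label{qbic}
\end{align}
which refines the criterion $\bic_{n}(p)=-2\HH_{p,n}(\tes)+p\log n$ of Schwarz \cite{Sch}.

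The consistency result \cite[Theorem 3.4]{Egu} concerns a fixed finite family of models. The example in \cite[Section 4.3]{Egu}, however, is a prewindowed logistic model with the open-ended list of orders $p=1,2,\ldots$, and the simulation there stops at the first local minimum. We ask how long the list $1,\ldots,\pb$ can be when the QBIC is minimized globally, as in its definition. Under the mixing, moment, non-degeneracy and boundedness assumptions of Section \ref{sec2}, and with a finite optimal order, the answers are as follows.
\begin{itemize}
\item The penalty in \eqref{qbic} is $(1+o_{p}(1))\,p\log(n-p)$, uniformly as $n-p\to\infty$.
\item The QBIC is consistent if $n-\pb\to\infty$. The BIC is consistent even for $\pb=n$.
\item In the example of \cite{Egu}, the QBIC is consistent only if $n-\pb\to\infty$. With $\pb=n$ it selects $n-o_{p}(n)$ lags, while the true order is four.
\end{itemize}
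For correctly specified Gaussian regression with unit noise variance and an exogenous input, we remove the bound on the parameters and describe the transition exactly. Suppose that $\pb=n-m$ and $Z_{1}\neq0$, and let $z_{1},\ldots,z_{m}$ be the zeros of $\sum_{j\geq1}Z_{j}z^{j-1}$ closest to the origin. Asymptotically, the QBIC selects the true order if $Z_{1}^{2}>e|z_{1}\cdots z_{m}|^{2}$, and it selects the largest order if the inequality is reversed.

Log-determinant penalties were studied earlier by Wei \cite{Wei} and Lai and Lee \cite{LaiLee} for stochastic regression, and by Lv and Liu \cite{LvLiu} for misspecified GLMs. Several authors have considered growing families with dependent data. Jirak \cite{Jir} treated modified criteria for autoregressive orders up to a power of $n$, and Mendes \cite{Men} treated $o(\log n)$ non-identifiable regression models with a BIC penalty. For Markov chains on a finite alphabet, Csisz\'ar and Shields \cite{CS} proved that the BIC needs no upper bound on the order, whereas a Bayesian order estimator can fail without one. We know of no earlier sharp range for a log-determinant criterion with dependent observations.

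The usual proofs bound the smallest eigenvalue of the normalized information matrix from below. That route is not available here: already for Gaussian Toeplitz designs with $p$ proportional to $n$, this eigenvalue tends to zero (Onatski and Kargin \cite{OK}). We work with the generating function of the input instead. We use Szeg\H{o}'s theorem on Toeplitz determinants \cite{GS}, and our limit for fixed $n-p$ is a Gram determinant version of Hadamard's classical relation between Hankel determinants and poles \cite[Chapter 7]{Hen}. The probabilistic ingredient is the logarithmic integrability of a random power series. Its role in the study of zeros is known from Nazarov, Nishry and Sodin \cite{NNS}, who treated independent signs. We prove a version for mixing coefficients, which may be discrete.

Section \ref{sec2} gives the assumptions and a uniform bound on the quasi-likelihood ratio. Section \ref{sec3} contains the expansion of the penalty and the selection results, and Section \ref{sec4} treats the two examples. The proofs are in Section \ref{sec5} and the Supplementary Material.

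\section{Quasi-maximum likelihood estimation of distributed lag GLM}\label{sec2}

A prime denotes the transpose, $|\cdot|$ the Euclidean norm and $\|\cdot\|$ the operator norm. The letters $c,C$ stand for positive non-random constants that may change from line to line, and $x\lesssim y$ means $x\leq Cy$.

\subsection{Model setup}
Let $\X_{n,p}$ be the $n\times p$ matrix with rows $X_{1,p}',\ldots,X_{n,p}'$. Only $p\leq n$ is relevant, since further columns vanish. The model of order $p$ has
\begin{align*}
\HH_{p,n}(\theta)=\sumj\big(Y_{j}X_{j,p}'\theta-b(X_{j,p}'\theta)\big),\qquad\theta\in\Theta_{p}\subset\R^{p}.
\end{align*}
Let $\tes$ be any measurable maximizer. With $\log0=-\infty$, the penalty in \eqref{qbic} is
\begin{align*}
\pen_{n}(p)=\log\det\bigg(\sumj\p^{2}b(X_{j,p}'\tes)X_{j,p}X_{j,p}'\bigg).
\end{align*}
Given a non-random bound $\pb\leq n$, we denote by $\ph$ the largest minimizer of $\qbic_{n}$ on $\{1,\ldots,\pb\}$.

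\subsection{Asymptotic behavior of the quasi-likelihood ratio}

\begin{ass}\label{A1}
(i) The function $b$ is of class $C^{2}$, and $ce^{-C|t|}\leq\p^{2}b(t)\leq B$ for all $t$ and some constant $B$.

(ii) Each $\Theta_{p}$ is a non-empty compact subset of $\{|\theta|\leq R\}$, where $R$ does not depend on $p$.
\end{ass}

\begin{ass}\label{A2}
The sequence $\zeta_{j}=(Z_{j},Y_{j})$, $j\geq1$, satisfies $\sup_{j}E|\zeta_{j}|^{q}<\infty$ for every $q>0$, and
\begin{align*}
\alpha(k):=\sup_{j}\ \sup_{A_{1}\in\sigma(\zeta_{i};i\leq j),\ A_{2}\in\sigma(\zeta_{i};i\geq j+k)}\big|P[A_{1}\cap A_{2}]-P[A_{1}]P[A_{2}]\big|\lesssim e^{-ck}.
\end{align*}
\end{ass}

\begin{ass}\label{A3}
We have $|E[Z_{j}]|\lesssim e^{-cj}$. For some $\lambda>0$ and all finitely supported real sequences $u$,
\begin{align*}
\Var\Big[\sum_{j\geq2}u_{j}Z_{j}\Big]\geq\lambda\sum_{j\geq2}u_{j}^{2}.
\end{align*}
\end{ass}

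\begin{ass}\label{A4}
There are $p_{0}\geq1$ and $\theta_{0}\in\R^{p_{0}}$, with non-zero last coordinate, such that $(\theta_{0}',0,\ldots,0)'\in\Theta_{p}$ for all $p\geq p_{0}$ and the residuals $\xi_{j}=Y_{j}-\p b(X_{j,p_{0}}'\theta_{0})$ satisfy
\begin{align*}
\sup_{k\geq0}\sumj\big|E[\xi_{j}Z_{j-k}]\big|\lesssim\sqrt{n}.
\end{align*}
\end{ass}

We call $p_{0}$ the optimal order, and we always take $\pb\geq p_{0}$ for large $n$.

\begin{rem}
Assumption \ref{A1} (i) holds for logistic regression with $B=1/4$ and for Gaussian regression with $B=1$. It excludes Poisson regression. Assumption \ref{A3} allows a non-random $Z_{1}$, and for a centered stationary input it holds when the spectral density is bounded away from zero.

Assumption \ref{A4} says that additional lags do not improve the population fit. It holds if $E[Y_{j}|Z_{1},\ldots,Z_{j}]=\p b(X_{j,p_{0}}'\theta_{0})$, and so the input may depend on past responses. It also covers a wrong link. Suppose that the input is centered, stationary and Gaussian, that $E[Y_{j}|Z_{1},\ldots,Z_{j}]=F(X_{j,p_{0}})$, and that $\theta_{0}$ solves the population score equation of order $p_{0}$. Then $E[\xi_{j}Z_{j-k}]=0$ for $j\geq p_{0}$, because $E[Z_{j-k}|X_{j,p_{0}}]$ is linear.
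\end{rem}

Put $\LL_{n}(p)=2\{\HH_{p,n}(\tes)-\HH_{p_{0},n}(\theta_{0})\}$, which is non-negative for $p\geq p_{0}$.

\begin{thm}\label{thmLR}
Under Assumptions \ref{A1}--\ref{A4},
\begin{align*}
\max_{p_{0}\leq p\leq n}\LL_{n}(p)=O_{p}(n),\qquad\max_{p_{0}\leq p\leq n}\frac{\LL_{n}(p)}{p}=O_{p}\big(\sqrt{\log n}\big).
\end{align*}
Moreover, for some $c>0$ we have $P[\LL_{n}(p)\leq-cn]\to1$ for each $p<p_{0}$.
\end{thm}

The proof is in the Supplementary Material.

\section{Quasi-Bayesian information criterion with many lags}\label{sec3}

\subsection{Stochastic expansion}
Define
\begin{align*}
D_{n,p}=\det(\X_{n,p}'\X_{n,p}),\qquad f(z)=\sum_{j\geq1}Z_{j}z^{j-1}.
\end{align*}

\begin{thm}\label{thmD}
Under Assumptions \ref{A2} and \ref{A3}, the following statements hold almost surely.
\begin{itemize}
\item[(i)] There are finite random numbers $m_{0}$ and $K_{0}$ such that, for all $m\geq m_{0}$ and all $p\geq1$,
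\begin{align*}
\log m-10\log\log m\leq\frac{1}{p}\log D_{p+m,p}\leq\log m+K_{0}.
\end{align*}
\item[(ii)] The function $f$ is analytic in the open unit disc, is not identically zero, and has infinitely many zeros there. List them with multiplicity so that $|z_{1}|\leq|z_{2}|\leq\cdots$. For every fixed $m\geq0$,
\begin{align*}
\lim_{n\to\infty}\frac{1}{n}\log D_{n,n-m}=\Lambda_{m}:=\lim_{z\to0}\log\bigg|\frac{f(z)}{\prod_{i=1}^{m}(z-z_{i})}\bigg|^{2}\in[-\infty,\infty).
\end{align*}
In particular, $\Lambda_{m}=\log\big(Z_{1}^{2}/|z_{1}\cdots z_{m}|^{2}\big)$ when $Z_{1}\neq0$.
\end{itemize}
\end{thm}

Part (i) requires no relation between $p$ and $m$. The two parts together give $\Lambda_{m}=\log m+O(\log\log m)$. The next theorem shows that the estimated weights do not change the leading term.

\begin{thm}\label{thmPen}
If Assumptions \ref{A1}--\ref{A4} hold and $n-\pb\to\infty$, then
\begin{align*}
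\max_{1\leq p\leq\pb}\bigg|\frac{\pen_{n}(p)}{p\log(n-p)}-1\bigg|=o_{p}(1).
\end{align*}
\end{thm}

Thus the sample size that enters the penalty is essentially the number of rows of $\X_{n,p}$ that contain no presample value.

\subsection{Model selection consistency}

\begin{thm}\label{thmSel}
Let Assumptions \ref{A1}--\ref{A4} hold.
\begin{itemize}
\item[(i)] If $n-\pb\to\infty$, then with probability tending to one, $p_{0}$ is the unique minimizer of $\qbic_{n}$ on $\{1,\ldots,\pb\}$.
\item[(ii)] With probability tending to one, $p_{0}$ is the unique minimizer of $\bic_{n}$ on $\{1,\ldots,n\}$.
\item[(iii)] If $\pb=n-m$ for a fixed $m\geq0$, then for every sequence $m_{n}\to\infty$,
\begin{align*}
P\big[\ph\leq n-m_{n},\ \Lambda_{m}<-\log B\big]\to0.
\end{align*}
In particular, $\liminf_{n}P[\ph\neq p_{0}]\geq P[\Lambda_{m}<-\log B]$.
\end{itemize}
\end{thm}

\begin{rem}
Replacing $Z_{j}$ by $\tau Z_{j}$ and $\Theta_{p}$ by $\tau^{-1}\Theta_{p}$ preserves the assumptions and adds $2\log\tau$ to $\Lambda_{m}$. Hence, for every process covered by the theorem and every $m$, a change of units makes the lower bound in (iii) arbitrarily close to one.
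\end{rem}

\begin{rem}
Prewindowing is used in an essential way. We make no claim about designs in which the presample inputs are observed and non-zero.
\end{rem}

\section{Examples}\label{sec4}

\subsection{Model selection in a logistic time series model}
The data in \cite[Section 4.3]{Egu} are generated by
\begin{align*}
Z_{1}=1,\qquad Z_{j}=0.6Z_{j-1}+\epsilon_{j}\quad(j\geq2),
\end{align*}
with independent $N(0,1)$ innovations. Given the input, the $Y_{j}$ are independent Bernoulli variables with means $\p b(X_{j,4}'\theta_{0})$, where $b(t)=\log(1+e^{t})$ and $\theta_{0}=(3,-1,2,1)'$. We take $\Theta_{p}=\{|\theta|\leq R\}$ with any fixed $R>|\theta_{0}|$.

\begin{thm}\label{thmLogit}
In this model, $P[\ph=4]\to1$ if and only if $n-\pb\to\infty$. If $\pb=n$, then $\ph/n\to1$ in probability, whereas the BIC selects the order $4$ with probability tending to one.
\end{thm}

The model is correctly specified, all the estimators are bounded, and every information matrix is non-singular because $Z_{1}=1$. The failure is therefore not due to misspecification, infinite estimates or rank deficiency.

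\subsection{Model selection in Gaussian regression}
Let $b(t)=t^{2}/2$ and $\Theta_{p}=\R^{p}$. Let $Y_{j}=X_{j,p_{0}}'\theta_{0}+\xi_{j}$, where the last coordinate of $\theta_{0}$ is non-zero and the $\xi_{j}$ are independent $N(0,1)$ variables, independent of the input. With $\pi_{p}$ the $N(0,I_{p})$ density, the exact Bayesian criterion is
\begin{align*}
\mathbb{F}_{n}(p)=-2\log\int_{\R^{p}}\exp\{\HH_{p,n}(\theta)\}\pi_{p}(\theta)d\theta.
\end{align*}

\begin{thm}\label{thmGauss}
Suppose that Assumptions \ref{A2} and \ref{A3} hold in this model.
\begin{itemize}
\item[(i)] If $n-\pb\to\infty$, then $P[\ph=p_{0}]\to1$. If $\pb=n-m$ for a fixed $m\geq0$, then
\begin{align*}
P[\ph\neq p_{0},\ \Lambda_{m}>1]\to0,\qquad P[\ph\neq n-m,\ \Lambda_{m}<1]\to0.
\end{align*}
\item[(ii)] Uniformly in $p_{0}\leq p\leq n$, we have $\mathbb{F}_{n}(p)=\bic_{n}(p)+O_{p}(p\log\log n)$. If $n-\pb\to\infty$, then uniformly in $p_{0}\leq p\leq\pb$,
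\begin{align*}
\mathbb{F}_{n}(p)=\qbic_{n}(p)+p\log\frac{n}{n-p}+O_{p}(p\log\log n).
\end{align*}
\end{itemize}
\end{thm}

For instance, if $n-p\sim n^{\gamma}$ with $0<\gamma<1$, the QBIC charges only the fraction $\gamma$ of the Bayesian penalty. In this range the BIC is the better approximation to the marginal likelihood.

\section{Proofs}\label{sec5}

We need three lemmas, which are proved in the Supplementary Material. Call a sequence $(U_{j})$ \emph{admissible} if $U_{j}=0$ for $j\leq0$, if $U_{j}$ is a function of $(\zeta_{i})_{j-d\leq i\leq j}$ for some fixed $d$, and if $\sup_{j}E|U_{j}|^{q}<\infty$ for all $q$.

\begin{lem}\label{lemMom}
Let Assumptions \ref{A2} and \ref{A3} hold, let $U$ and $V$ be admissible, and let $q\geq2$. The bounds (i)--(iii) are uniform in $p\leq n$, $k\geq0$, intervals $J\subset\{1,\ldots,n\}$ and non-random vectors $u,v$.
\begin{itemize}
\item[(i)] $E|\sum_{j}u_{j}Z_{j}|^{q}\lesssim|u|^{q}$.
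\item[(ii)] $E|\sum_{j\in J}(U_{j}V_{j-k}-E[U_{j}V_{j-k}])|^{q}\lesssim n^{q/2}$.
\item[(iii)] The matrix $A=\sum_{j\in J}U_{j}X_{j,p}X_{j,p}'$ satisfies $E|(A-E[A])v|^{2}\lesssim np|v|^{2}$.
\item[(iv)] For some $C$, the event $\Omega_{n}=\{\max_{p\leq n}\|\X_{n,p}\|^{2}\leq Cn\log n\}$ has probability tending to one.
\end{itemize}
\end{lem}

By (ii) with $q=4$ and the Borel--Cantelli lemma, there is a finite random $K$ such that $\sum_{j\leq n}Z_{j}^{2}\leq Kn$ for all $n$. Write $a_{j}=Z_{j+1}$, so that $f(z)=\sum_{j\geq0}a_{j}z^{j}$. Then $f$ is analytic in the unit disc, and summation by parts gives
\begin{align}
\sum_{j\geq0}a_{j}^{2}s^{j}\leq\frac{K}{1-s},\qquad0<s<1.\label{abel}
\end{align}
Let $\mu$ be the uniform probability on the unit circle $\T$, and let $\|\cdot\|_{2}$ be the norm of $L^{2}(\mu)$. Put $f_{r}(z)=f(rz)$, $M(r)=\exp\int\log|f_{r}|d\mu$ and $x_{+}=\max(x,0)$.

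\begin{lem}\label{lemLog}
Let Assumptions \ref{A2} and \ref{A3} hold. Almost surely, for all sufficiently large $N\in\{2,4,8,\ldots\}$ and $r=1-1/N$,
\begin{align}
\int\Big(\log\frac{1}{|f_{r}|}-(\log N)^{4}\Big)_{+}d\mu&\leq\frac{1}{N},\label{log1}\\
2\log M(r)&\geq\log N-4\log\log N-2.\label{log2}
\end{align}
\end{lem}

\begin{lem}\label{lemW}
Let Assumptions \ref{A1}--\ref{A4} hold. For all $p\leq n$, we have $\pen_{n}(p)\leq\log D_{n,p}+p\log B$. There are random variables $T_{n}=O_{p}(1)$ such that, whenever $D_{n,p}>0$,
\begin{align*}
\pen_{n}(p)\geq\log D_{n,p}-
\begin{cases}
T_{n}\,p(\log n)^{3/4},&p\leq n/2,\\
T_{n}\,p,&n/2<p\leq n.
\end{cases}
\end{align*}
\end{lem}

\subsection{Proof of Theorem \ref{thmD}}
Fix an outcome for which \eqref{abel} and the conclusion of Lemma \ref{lemLog} hold. The rest of the argument is deterministic.

For a power series $g$, let $D_{n,p}(g)$ be the Gram determinant of the coefficient vectors of $g,zg,\ldots,z^{p-1}g$ modulo $z^{n}$. Let $D_{\infty,p}(g)$ be the same determinant without truncation. Then $D_{n,p}=D_{n,p}(f)$. Throughout, $n=p+m$.

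Passing from $f$ to $f_{r}$ multiplies the $(i,k)$ entry of $\X_{n,p}$ by $r^{i-k}$. It therefore multiplies the minor with rows $i_{1}<\cdots<i_{p}$ by $r^{\sum_{k}(i_{k}-k)}$, where $0\leq i_{k}-k\leq m$. By the Cauchy--Binet formula, and since truncation decreases a Gram matrix,
\begin{align}
D_{n,p}(f_{r})\leq D_{n,p}\leq r^{-2pm}D_{\infty,p}(f_{r}),\qquad0<r<1.\label{scale}
\end{align}
Now $D_{\infty,p}(f_{r})$ is the Toeplitz determinant of order $p$ with symbol $|f_{r}|^{2}$. By Szeg\H{o}'s theorem \cite{GS}, the ratios of consecutive Toeplitz determinants of a non-negative integrable symbol decrease from its arithmetic mean to its geometric mean. Hence
\begin{align}
M(r)^{2}\leq D_{\infty,p}(f_{r})^{1/p}\leq\|f_{r}\|_{2}^{2},\qquad\lim_{p\to\infty}D_{\infty,p}(f_{r})^{1/p}=M(r)^{2}.\label{szego}
\end{align}

\emph{Proof of (i).} For $m\geq2$, take $r=1-1/m$. Then \eqref{abel}, \eqref{scale} and \eqref{szego} give $D_{n,p}^{1/p}\leq16Km$, which is the upper bound.

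For the lower bound, let $N$ be the largest power of two not exceeding $m/(\log m)^{5}$, and take $r=1-1/N$. We show that truncation modulo $z^{n}$ removes at most half of $\|gf_{r}\|_{2}^{2}$ for every real polynomial $g$ of degree less than $p$. Write
\begin{align*}
g(z)=\sum_{i=0}^{p-1}g_{i}z^{p-1-i},\qquad\tilde{g}(z)=\sum_{i=0}^{p-1}g_{i}z^{i},\qquad Q=\sum_{i=0}^{p-1}g_{i}^{2}r^{i}.
\end{align*}
Let $F$ be the outer function with $|F|=|f_{r}|$ on $\T$, so that $\log|F|$ is the Poisson integral of $\log|f_{r}|$. The Poisson kernel at radius $\sqrt{r}$ is at most $4N$. Thus \eqref{log1} gives $\log|F(z)|\geq-(\log N)^{4}-4$ for $|z|=\sqrt{r}$. Since $|g|=|\tilde{g}|$ on $\T$, and the quadratic means of an analytic function increase with the radius,
\begin{align}
\|gf_{r}\|_{2}^{2}=\|\tilde{g}F\|_{2}^{2}\geq\int|(\tilde{g}F)(\sqrt{r}z)|^{2}\mu(dz)\geq e^{-2(\log N)^{4}-8}\,Q.\label{whole}
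\end{align}

The coefficients of $gf_{r}$ that are removed by truncation are $\sum_{i}g_{i}a_{s+i}r^{s+i}$, $s\geq m+1$. By the Cauchy--Schwarz inequality, their squares add up to at most
\begin{align}
Q\sum_{s>m}\sum_{i\geq0}a_{s+i}^{2}r^{2s+i}\leq Qr^{m}\sum_{j\geq0}ja_{j}^{2}r^{j}\leq4KN^{2}e^{-(\log m)^{5}}Q.\label{tail}
\end{align}
The last step uses $jr^{j/2}\leq2N$, \eqref{abel} at $\sqrt{r}$, and $r^{m}\leq e^{-m/N}$.

For $m$ beyond a threshold that depends on neither $p$ nor $g$, the right side of \eqref{tail} is at most half of the right side of \eqref{whole}. The truncated Gram matrix then dominates half of the untruncated one. By \eqref{scale} and \eqref{szego},
\begin{align*}
D_{n,p}\geq D_{n,p}(f_{r})\geq2^{-p}D_{\infty,p}(f_{r})\geq\big(M(r)^{2}/2\big)^{p}.
\end{align*}
Finally, \eqref{log2} gives $\log(M(r)^{2}/2)\geq\log m-9\log\log m-4$, and (i) follows.

\emph{Proof of (ii).} By \eqref{log2}, $f$ is not identically zero and $M$ is unbounded. Jensen's formula then shows that $f$ has infinitely many zeros. Put $\omega(z)=\prod_{i\leq m}(z-z_{i})$ and $G=f/\omega=\sum_{j}G_{j}z^{j}$, so that $\Lambda_{m}=\log|G_{0}|^{2}$.

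The polynomials $1,z,\ldots,z^{m-1},\omega,z\omega,\ldots,z^{p-1}\omega$ are monic of degrees $0,\ldots,n-1$, so their coefficient matrix has determinant one. Multiplication by $G$ modulo $z^{n}$ has determinant $G_{0}^{n}$, and it maps them to $G,\ldots,z^{m-1}G,f,\ldots,z^{p-1}f$. The Hadamard--Fischer inequality for the Gram matrix of these $n$ vectors gives
\begin{align*}
|G_{0}|^{2n}\leq\Big(\sum_{j<n}|G_{j}|^{2}\Big)^{m}D_{n,p}.
\end{align*}
The sum is at most $e^{o(n)}$, because $G$ is analytic in the unit disc. Hence $\liminf_{n}n^{-1}\log D_{n,n-m}\geq\Lambda_{m}$.

In the other direction, \eqref{scale} and \eqref{szego} give
\begin{align*}
\limsup_{n}n^{-1}\log D_{n,n-m}\leq2\log M(r)-2m\log r,\qquad0<r<1.
\end{align*}
If $z_{m+1}\neq0$, take $r=|z_{m+1}|$. Then $G$ has no zero in $|z|<r$, and Jensen's formula gives $M(r)=|G_{0}|r^{m}$. The right side is therefore $\Lambda_{m}$. If $z_{m+1}=0$, then $M(r)=O(r^{m+1})$, and the right side tends to $-\infty=\Lambda_{m}$ as $r\to0$. \qed

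\subsection{Proof of Theorem \ref{thmPen}}
By Theorem \ref{thmD} (i), almost surely $\log D_{n,p}=(1+o(1))\,p\log(n-p)$ uniformly in $p\leq\pb$. The errors in Lemma \ref{lemW} are uniformly $o_{p}(p\log(n-p))$. Indeed, $\log(n-p)\geq\log(n/2)$ for $p\leq n/2$, and $\log(n-p)\geq\log(n-\pb)\to\infty$ for the other orders. \qed

\subsection{Proof of Theorem \ref{thmSel}}
Write
\begin{align*}
\Delta_{n}(p)=\qbic_{n}(p)-\qbic_{n}(p_{0})=\LL_{n}(p_{0})-\LL_{n}(p)+\pen_{n}(p)-\pen_{n}(p_{0}).
\end{align*}

(i) We apply Theorems \ref{thmLR} and \ref{thmPen}, and use $p-p_{0}\geq p/(p_{0}+1)$ for $p>p_{0}$. With probability tending to one, and with error terms that are uniform in $p\leq\pb$,
\begin{align*}
\Delta_{n}(p)\geq
\begin{cases}
cn-O_{p}(\log n),&p<p_{0},\\[1mm]
p\Big(\dfrac{\log n}{2(p_{0}+1)}-O_{p}(\sqrt{\log n})\Big),&p_{0}<p\leq n/2,\\[3mm]
\dfrac{n}{4}\log(n-\pb)-O_{p}(n),&p>n/2.
\end{cases}
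\end{align*}
All these bounds are positive with probability tending to one.

(ii) With the penalty $p\log n$, the first bound is unchanged and the second holds for all $p_{0}<p\leq n$.

(iii) Since $\LL_{n}(n-m)\geq0$, Lemma \ref{lemW} gives
\begin{align*}
n^{-1}\Delta_{n}(n-m)\leq n^{-1}\log D_{n,n-m}+\log B+o_{p}(1).
\end{align*}
By Theorem \ref{thmD} (ii), $P[\Delta_{n}(n-m)\geq0,\ \Lambda_{m}<-\log B]\to0$. By (i), with probability tending to one, $\Delta_{n}(p)\geq0$ for all $p\leq n-m_{n}$. The two facts together prove the claim. \qed

\subsection{Proof of Theorem \ref{thmLogit}}
We first check the assumptions. Assumption \ref{A1} holds with $B=1/4$, and Assumption \ref{A4} holds because $E[\xi_{j}Z_{j-k}]=0$. The $k$-step transition law of the input from a point $x$ is within $C(1+|x|)0.6^{k}$ of the stationary law in total variation, and all moments of $Z_{j}$ are bounded. So the input is exponentially mixing. Since $Y_{j}$ can be generated from $X_{j,4}$ and an independent uniform variable, Assumption \ref{A2} follows. We have $E[Z_{j}]=0.6^{j-1}$, and the linear map from $(Z_{j}-E[Z_{j}])_{j\geq2}$ to the innovations has norm at most $1.6$. This gives Assumption \ref{A3} with $\lambda=1.6^{-2}$.

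Sufficiency and the statement about the BIC now follow from Theorem \ref{thmSel} (i) and (ii). Since $\Lambda_{0}=0<\log4$, part (iii) of that theorem gives $\ph/n\to1$ in probability when $\pb=n$.

Suppose that $n-\pb$ does not tend to infinity. Then it equals some $m$ along a subsequence, and by Theorem \ref{thmSel} (iii) it suffices to prove $P[\Lambda_{m}<\log4]>0$. Choose $r\in(0,1)$ with $r^{m}>1/2$. We have
\begin{align*}
f(z)=\frac{1+\sum_{j\geq1}\epsilon_{j+1}z^{j}}{1-0.6z}.
\end{align*}
The event $\sum_{j\geq1}|\epsilon_{j+1}|r^{j}<1$ has positive probability. To see this, note that a sufficiently remote tail of the series is below $1/2$ with positive probability, and so is the independent finite sum that precedes it. On this event $f$ has no zero in $|z|\leq r$, and hence $\Lambda_{m}\leq-2m\log r<\log4$. \qed

\subsection{Proof of Theorem \ref{thmGauss}}
(i) Here $\pen_{n}(p)=\log D_{n,p}$. For $p\geq p_{0}$, $\LL_{n}(p)$ is the squared length of the projection of $(\xi_{j})_{j\leq n}$ onto the column space of $\X_{n,p}$. These spaces are nested. Given the input, the $\LL_{n}(p)$ are therefore partial sums, with at most $p$ terms, of one sequence of independent $\chi_{1}^{2}$ variables. The strong law of large numbers gives
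\begin{align}
\max_{p_{0}\leq p\leq n}\LL_{n}(p)/p=O_{p}(1).\label{chisq}
\end{align}
By Lemma \ref{lemMom} (ii) and Assumption \ref{A3}, $\X_{n,p_{0}}'\X_{n,p_{0}}\geq cnI$ with probability tending to one. The score at $\theta_{0}$ is $O_{p}(\sqrt{n})$, and $\theta_{0}$ has positive distance from the smaller models. Hence $P[\LL_{n}(p)\leq-cn]\to1$ for $p<p_{0}$.

The conclusions of Theorems \ref{thmLR} and \ref{thmPen} thus hold, and the proof of Theorem \ref{thmSel} (i) applies. As it applies to every sequence with $n-\pb\to\infty$, a diagonal argument gives
\begin{align}
\lim_{k_{0}\to\infty}\limsup_{n\to\infty}P\big[\Delta_{n}(p)\leq0\text{ for some }p\leq n-k_{0},\ p\neq p_{0}\big]=0.\label{diag}
\end{align}

Let $\nu<\infty$ be the order of vanishing of $f$ at the origin. The rank of $\X_{n,n-k}$ is $n-\max(k,\nu)$ for large $n$, so $\LL_{n}(n-k)/n\to1$ in probability for each fixed $k$. By Theorem \ref{thmD} (ii),
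\begin{align*}
n^{-1}\Delta_{n}(n-k)\to\Lambda_{k}-1\quad\text{in probability}.
\end{align*}
By \eqref{diag}, we need only compare $p_{0}$ with the finitely many orders $n-k$, $m\leq k<k_{0}$. If $\Lambda_{m}$ is finite, then $\Lambda_{k+1}=\Lambda_{k}-2\log|z_{k+1}|>\Lambda_{k}$ for $k\geq m$, and both assertions follow. If $\Lambda_{m}=-\infty$, then $\nu>m$, so $D_{n,n-m}=0$ and $\ph=n-m$.

(ii) Gaussian integration gives
\begin{align*}
\mathbb{F}_{n}(p)=\min_{\theta}\big\{-2\HH_{p,n}(\theta)+|\theta|^{2}\big\}+\log\det(I+\X_{n,p}'\X_{n,p}).
\end{align*}
The minimum exceeds $-2\HH_{p,n}(\tes)$ by an amount between $0$ and $\LL_{n}(p)+|\theta_{0}|^{2}$, which is uniformly $O_{p}(p)$ by \eqref{chisq}.

The log-determinant is at most $p\log(1+Kn)$ by Hadamard's inequality. It equals $\log\det(I+\X_{n,p}\X_{n,p}')$, so it is non-decreasing in $p$. Put $p_{1}=\min(p,n-\lceil n/\log n\rceil)$. By Theorem \ref{thmD} (i), for large $n$ the log-determinant is at least
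\begin{align*}
\log D_{n,p_{1}}\geq p_{1}(\log n-11\log\log n).
\end{align*}
Since $(p-p_{1})\log n\lesssim p$, the first expansion follows. The second follows from the first and Theorem \ref{thmD} (i). \qed

\section{Supplementary Material}

We use Davydov's covariance inequality \cite[Section 1.2.2]{Dou}: if $U$ and $V$ depend on observations separated by a gap $k$, then
\begin{align}
|\cov[U,V]|\leq8\alpha(k)^{1/2}\big(E[U^{4}]E[V^{4}]\big)^{1/4}.\label{dav}
\end{align}
For variables with values in $[0,1]$ the bound is $\alpha(k)$, and for complex variables of modulus at most one it is $16\alpha(k)$.

\subsection{Proof of Lemma \ref{lemMom}}
For admissible sequences and $d\geq2$, the joint cumulants satisfy
\begin{align}
\big|\mathrm{cum}(U^{(1)}_{j_{1}},\ldots,U^{(d)}_{j_{d}})\big|\lesssim\exp\big(-c\max_{s,t}|j_{s}-j_{t}|\big),\label{cum}
\end{align}
with constants depending on $d$. Indeed, split the times at their largest gap. By \eqref{dav}, each mixed moment factors across the gap up to an exponentially small error. If all of them factored exactly, the cumulant would vanish.

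(i) The mean of $\sum u_{j}Z_{j}$ is $O(|u|)$. By \eqref{cum} and the inequality $\prod_{s}|u_{j_{s}}|\leq\sum_{s}|u_{j_{s}}|^{d}$, its cumulant of order $d\geq2$ is $O(|u|^{d})$. This bounds the even moments, and hence all moments.

(ii) The joint cumulant of the products $U_{j_{s}}V_{j_{s}-k}$, $s=1,\ldots,d$, is a sum of products of cumulants. The sum runs over those partitions of the $2d$ factors that connect all $d$ pairs \cite[Theorem 2.3.2]{Bri}. For each such partition, choose a spanning tree of the connections. By \eqref{cum}, each edge $(s,t)$ contributes a factor $e^{-c|j_{s}-j_{t}-l|}$ with $l\in\{0,k,-k\}$. Summing from the leaves to the root gives $O(n)$, uniformly in $k$. So every cumulant of order at least two of the sum in (ii) is $O(n)$, which implies the claim.

(iii) The coordinates of $Av$ are $\sum_{j\in J}\sum_{l=0}^{p-1}v_{l}U_{j}Z_{j-k}Z_{j-l}$, $0\leq k<p$. We claim that, for fixed $j,k,l$,
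\begin{align}
\sum_{i\in J}\sum_{i-p<t\leq i}\big|\cov[U_{j}Z_{j-k}Z_{j-l},\,U_{i}Z_{i-k}Z_{t}]\big|\lesssim1+pe^{-ck}.\label{schur}
\end{align}
The covariance is a sum of products of cumulants, over the partitions of the six factors in which some block meets both triples. Call such a block linking. There are two cases.

Suppose that $U_{i}$ or $Z_{i-k}$ lies in a linking block. By \eqref{cum}, the term decays exponentially in the distance from $i$ to a point determined by $j,k,l$. It also decays exponentially in the distance from $t$ to the time of another factor, or in $|t|$ if $Z_{t}$ forms a block by itself. Summation over $t$ and then over $i$ gives $O(1)$.

Otherwise $Z_{t}$ lies in a linking block, which contributes a factor summable in $t$. The factors $U_{i}$ and $Z_{i-k}$ then form either one block or two singletons. One block contributes $O(e^{-ck})$ for each of the at most $p$ values of $i$ compatible with $t$. Two singletons contribute $O(|E[Z_{i-k}]|)$, which is summable in $i$. This proves \eqref{schur}.

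By \eqref{schur} and $2|v_{l}v_{i-t}|\leq v_{l}^{2}+v_{i-t}^{2}$, the $k$th coordinate has variance $O(n|v|^{2}(1+pe^{-ck}))$. Summing over $k$ gives (iii).

(iv) Each $\X_{n,p}$ is a submatrix of a convolution operator, so $\|\X_{n,p}\|\leq\sup_{z\in\T}|\sum_{j\leq n}Z_{j}z^{j}|$. We use the following inequality of Merlev\`ede, Peligrad and Rio \cite[Theorem 2]{MPR}. If $(V_{j})$ is centered, exponentially $\alpha$-mixing and bounded by $M$, then for $n\geq2$ and $x>0$,
\begin{align*}
P\bigg[\Big|\sumj V_{j}\Big|\geq x\bigg]\leq2\exp\bigg(-\frac{cx^{2}}{n\sigma^{2}+M^{2}+xM(\log n)^{2}}\bigg).
\end{align*}
Here $\sigma^{2}=\sup_{i}(\Var[V_{i}]+2\sum_{j>i}|\cov[V_{i},V_{j}]|)$, and $c$ depends only on the mixing rate.

Let $\bar{Z}_{j}=Z_{j}1\{|Z_{j}|\leq n^{1/4}\}$. With probability tending to one, $\bar{Z}_{j}=Z_{j}$ for all $j\leq n$. Moreover, $\sum_{j\leq n}|E[\bar{Z}_{j}]|\lesssim1$. Apply the inequality to the real and imaginary parts of $(\bar{Z}_{j}-E[\bar{Z}_{j}])z^{j}$, with $M=2n^{1/4}$ and $x=C\sqrt{n\log n}$. By \eqref{dav}, $\sigma^{2}\lesssim1$. For large $C$, a union bound covers $n^{3}$ equally spaced points of $\T$. The derivative of the centered polynomial is $O(n^{9/4})$ on $\T$, so the bound extends to the whole circle. \qed

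\subsection{Proof of Lemma \ref{lemLog}}
Let $N\geq2$ be an integer and $r=1-1/N$.

\emph{Step 1: very small values.} We prove that, uniformly in $N$,
\begin{align}
(P\otimes\mu)\big[|f_{r}|<e^{-t}\big]\lesssim\exp(-ct^{1/3}),\qquad t\geq1.\label{step1}
\end{align}
For $j\geq2$, apply the Paley--Zygmund inequality to the squared distance from $Z_{j}$ to its median. This gives a constant $\kappa\in(0,1)$ and numbers $s_{j}$ such that $P[Z_{j}\leq s_{j}]\geq\kappa$ and $P[Z_{j}\geq s_{j}+2\kappa]\geq\kappa$.

Put $L=\lceil t^{1/3}\rceil$, $\ell=C_{1}L$ and $k=(L+1)\ell$, where $C_{1}\geq2$ is a large fixed integer. Let $\mathcal{G}=\sigma(Z_{j};j>k)$. On an enlarged probability space, let $(Z_{j}^{*})_{j\leq k}$ be a conditionally independent copy of $(Z_{j})_{j\leq k}$ given $\mathcal{G}$.

For $\tau\in\{+,-\}^{L}$, let $E_{\tau}$ be the event that, for each $i\leq L$, we have $Z_{i\ell}>s_{i\ell}$ if $\tau_{i}=+$, and $Z_{i\ell}<s_{i\ell}+2\kappa$ if $\tau_{i}=-$. Then $P[E_{\tau}]\leq(1-\kappa)^{L}+L\alpha(\ell)$. Put $\tau_{i}^{*}=+$ if $Z_{i\ell}^{*}\geq s_{i\ell}+\kappa$, and $\tau_{i}^{*}=-$ otherwise. The event $A=\{\max_{j\leq k}|Z_{j}-Z_{j}^{*}|<\kappa\}$ implies $E_{\tau^{*}}$. Therefore, if $C_{1}$ is large enough,
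\begin{align*}
P[A]\leq\sum_{\tau}E\big[1_{E_{\tau}}P[\tau^{*}=\tau|\mathcal{G}]\big]\leq(1-\kappa)^{L}+(L+2^{L})\alpha(\ell)\lesssim e^{-cL}.
\end{align*}

Let $f^{*}$ be $f$ with its first $k$ coefficients replaced by the copy. Then $g=f_{r}-f_{r}^{*}$ is a polynomial of degree less than $k$. Outside $A$, it has a coefficient of modulus at least $\kappa2^{-k}$. Reflecting its roots into the closed disc, we can write $|g(z)|=M_{g}\prod_{i}|z-\beta_{i}|$ on $\T$, with $|\beta_{i}|\leq1$. Every coefficient is at most $\sup_{\T}|g|\leq2^{k}M_{g}$, so $M_{g}\geq\kappa4^{-k}$. Outside $A$, H\"older's inequality thus gives
\begin{align*}
\int|g|^{-1/(2k)}d\mu\leq M_{g}^{-1/(2k)}\prod_{i}\Big(\int|z-\beta_{i}|^{-1/2}\mu(dz)\Big)^{1/k}\lesssim1.
\end{align*}
By the Cauchy--Schwarz inequality, conditional independence and Markov's inequality,
\begin{align*}
(P\otimes\mu)\big[|f_{r}|<e^{-t}\big]^{2}&\leq\int E\Big[P\big[|f_{r}(z)|<e^{-t}\,\big|\,\mathcal{G}\big]^{2}\Big]\mu(dz)\\
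&\leq(P\otimes\mu)\big[|g|<2e^{-t}\big]\lesssim e^{-cL}+e^{-t/(2k)}.
\end{align*}
Since $k\lesssim t^{2/3}$, this proves \eqref{step1}.

\emph{Step 2: moderately small values.} We prove that, uniformly in $N$ and $z\in\T$,
\begin{align}
P\big[|f_{r}(z)|<\delta\sqrt{N}\big]\lesssim\delta,\qquad N^{-1/12}\leq\delta\leq1.\label{step2}
\end{align}
We may assume that $N$ is large. Since $N^{-1}\sum_{j\geq2}r^{2(j-1)}=r^{2}/(1+r)\geq1/6$, either the real parts or the imaginary parts of $(rz)^{j-1}/\sqrt{N}$ form a sequence $(u_{j})$ with $\sum_{j\geq2}u_{j}^{2}\geq1/12$. It suffices to bound $P[|\sum_{j}u_{j}Z_{j}|<\delta]$.

Cut the positive integers into alternating short and long blocks, of lengths $\lceil N^{1/4}\rceil$ and $\lceil N^{1/2}\rceil$, starting with a short one. For $i\leq N$, let $W_{i}$ and $\sigma_{i}^{2}$ be the sums of $u_{j}Z_{j}$ and of $u_{j}^{2}$ over the $i$th long block. Let $W_{0}$ be the sum of $u_{j}Z_{j}$ over all remaining indices.

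Because $u_{j}^{2}\leq r^{2(j-1)}/N$, the remaining indices contribute $O(N^{-1/4})$ to $\sum u_{j}^{2}$. Hence $\sum_{i}\sigma_{i}^{2}\geq1/24$, and Lemma \ref{lemMom} (i) gives
\begin{align*}
P[|W_{0}|>\delta]\lesssim N^{-1/4}\delta^{-2}\leq\delta.
\end{align*}
For $i\geq1$ we have $\sigma_{i}^{2}\leq2N^{-1/2}$, $\Var[W_{i}]\geq\lambda\sigma_{i}^{2}$ and $E|W_{i}|^{3}\lesssim\sigma_{i}^{3}$. By Taylor's formula, the characteristic function of $W_{i}$ has modulus at most $\exp(-cs^{2}\sigma_{i}^{2})$ for $|s|\leq N^{1/12}$. In this range, the characteristic function $\psi$ of $W=\sum_{i=1}^{N}W_{i}$ therefore satisfies
\begin{align*}
|\psi(s)|\leq e^{-cs^{2}}+16N\alpha(\lceil N^{1/4}\rceil).
\end{align*}
Esseen's concentration inequality \cite[Chapter 1]{Pet} states that $P[|W|\leq2\delta]\lesssim\delta\int_{|s|\leq1/\delta}|\psi(s)|ds$. The right side is $O(\delta)$, and \eqref{step2} follows.

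\emph{Step 3: conclusion.} By \eqref{step1}, the left side of \eqref{log1} has expectation $O(N^{-2})$. So \eqref{log1} fails with probability $O(1/N)$.

Next put $V=\log(\sqrt{N}/|f_{r}|)$. By \eqref{step2}, $(P\otimes\mu)[V>t]\lesssim e^{-t}+N^{-1/12}$ for $t\geq0$. We use this bound for $t\leq\frac{1}{2}\log N+(\log N)^{4}$, and \eqref{step1} for larger $t$. This gives
\begin{align*}
E\int(V-2\log\log N)_{+}d\mu\lesssim(\log N)^{-2}+(\log N)^{4}N^{-1/12}+N^{-2}\lesssim(\log N)^{-2}.
\end{align*}
If the integral is at most one, then \eqref{log2} holds. So \eqref{log2} fails with probability $O((\log N)^{-2})$. Both failure probabilities are summable over the powers of two, and the Borel--Cantelli lemma completes the proof. \qed

\subsection{Proof of Lemma \ref{lemW}}
The upper bound follows from $\p^{2}b\leq B$.

Let $h_{j,p}\in[0,1]$ be the diagonal entries of the orthogonal projection onto the column space of $\X_{n,p}$. They are non-decreasing in $p$. Suppose that $D_{n,p}>0$. The squared $p\times p$ minors of $\X_{n,p}$, divided by $D_{n,p}$, define a probability on sets of $p$ rows, under which row $j$ is included with probability $h_{j,p}$. The Cauchy--Binet formula and Jensen's inequality give
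\begin{align}
\pen_{n}(p)-\log D_{n,p}\geq\sumj h_{j,p}\log\p^{2}b(X_{j,p}'\tes)\geq-Cp-C\sumj h_{j,p}|X_{j,p}'\tes|.\label{lev}
\end{align}

\emph{The case $p>n/2$.} By Assumption \ref{A1} (i), $b(t)\geq b(0)+\p b(0)t+c(|t|-1)$. Put $U_{j}=Y_{j}-\p b(0)$ for $j\geq1$. Since $\HH_{p,n}(\tes)\geq\HH_{p_{0},n}(\theta_{0})=O_{p}(n)$, we obtain
\begin{align*}
c\sumj|X_{j,p}'\tes|\leq R\,\Big|\sumj U_{j}X_{j,n}\Big|+O_{p}(n),
\end{align*}
where the right side does not depend on $p$. We have $|E[U_{j}Z_{j-k}]|\lesssim e^{-ck}+|E[Z_{j-k}]|$. Together with Lemma \ref{lemMom} (ii), this gives
\begin{align*}
E\Big|\sumj U_{j}X_{j,n}\Big|^{2}\lesssim\sum_{k=0}^{n-1}(n+n^{2}e^{-ck})\lesssim n^{2}.
\end{align*}
The last sum in \eqref{lev} is therefore uniformly $O_{p}(n)$, as required.

\emph{The case $p\leq n/2$.} Put $A=\X_{n,p}'\X_{n,p}$. Assumption \ref{A3}, applied to the rows $j>p$, gives $E[A]\geq(\lambda n/2)I$. Let $d$ be the number of eigenvalues of $A$ below $\lambda n/4$. Then $d(\lambda n/4)^{2}$ is at most the sum of the squared entries of $A-E[A]$. By Lemma \ref{lemMom} (ii) with $q=4$, $E[d^{2}]^{1/2}\lesssim p^{2}/n$.

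Split the projection according to the singular values of $\X_{n,p}$. The eigenvalues of $A$ that are at least $\lambda n/4$ contribute at most $4|X_{j,p}|^{2}/(\lambda n)$ to $h_{j,p}$. The others contribute numbers in $[0,1]$ whose sum over $j$ is at most $d$. Hence
\begin{align*}
\sumj h_{j,p}^{2}\lesssim n^{-2}\sumj|X_{j,p}|^{4}+d,\qquad E\bigg[\Big(\frac{n}{p^{2}}\sumj h_{j,p}^{2}\Big)^{2}\bigg]\lesssim1.
\end{align*}
Sum the second bound over the $O(\log n)$ values $p=\min(2^{i},\lfloor n/2\rfloor)$, and use monotonicity in $p$. This gives
\begin{align*}
\max_{p\leq n/2}\frac{n}{p^{2}}\sumj h_{j,p}^{2}=O_{p}\big(\sqrt{\log n}\big).
\end{align*}
The last sum in \eqref{lev} is at most $R\|\X_{n,p}\|(\sum_{j}h_{j,p}^{2})^{1/2}$. By Lemma \ref{lemMom} (iv), this is uniformly $O_{p}(p(\log n)^{3/4})$. \qed

\subsection{Proof of Theorem \ref{thmLR}}
Let $\phi(t)=\max_{|s|\leq1}(st-s^{2}/2)$ be Huber's function, and put
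\begin{align*}
w_{j}=\min_{|t|\leq1}\p^{2}b(X_{j,p_{0}}'\theta_{0}+t)\in(0,B].
\end{align*}
Extended by zero to $j\leq0$, the sequences $w$ and $\xi$ are admissible. We identify $\theta_{0}$ with its extensions by zeros. For $p\geq p_{0}$, Taylor's formula gives
\begin{align}
\HH_{p,n}(\theta_{0}+u)-\HH_{p_{0},n}(\theta_{0})\leq\sumj\big\{\xi_{j}X_{j,p}'u-w_{j}\phi(X_{j,p}'u)\big\}.\label{huber}
\end{align}
For $1\leq p\leq n$, let $\mathbb{K}_{n}(p)\geq0$ be the supremum of the right side over $u\in\R^{p}$ with $|u|\leq2R$. It is non-decreasing in $p$, and $\LL_{n}(p)\leq2\mathbb{K}_{n}(p)$ for $p\geq p_{0}$.

For an interval $J\subset\{1,\ldots,n\}$, put $S_{J}=\sum_{j\in J}\xi_{j}X_{j,p}$. By Assumption \ref{A4} and Lemma \ref{lemMom} (ii), $E|S_{J}|^{q}\lesssim(np)^{q/2}$ for $q\geq2$. Since $\phi\geq0$,
\begin{align}
E[\mathbb{K}_{n}(p)^{2}]\lesssim np.\label{crude}
\end{align}
The case $p=n$ proves the first assertion.

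We next record a curvature bound. By Assumption \ref{A1} (i), $\sup_{j}P[w_{j}<\delta]\to0$ as $\delta\to0$. For $j>p$ and a small fixed $\delta$, Assumption \ref{A3} and Lemma \ref{lemMom} (i) therefore give
\begin{align}
E[w_{j}(X_{j,p}'v)^{2}]\geq\delta\big(\lambda-CP[w_{j}<\delta]^{1/2}\big)|v|^{2}\geq c|v|^{2}.\label{curv}
\end{align}

For the second assertion, we show that
\begin{align}
E[\mathbb{K}_{n}(p)^{2}1_{\Omega_{n}}]\lesssim p^{2},\qquad p\leq n/\log n.\label{fine}
\end{align}
Divide $\{1,\ldots,n\}$ into four consecutive intervals whose lengths differ by at most one. Match the first with the third and the second with the fourth. For each interval $J$, write $\tilde{J}$ for its partner. We offset the score on $J$ by the curvature on $\tilde{J}$, in the manner of a dual certificate in convex optimization.

Put $A=\sum_{j\in\tilde{J}}w_{j}X_{j,p}X_{j,p}'$. By \eqref{curv}, $E[A]\geq cnI$ for large $n$. Hence $v=E[A]^{-1}S_{J}$ satisfies $E|v|^{q}\lesssim(p/n)^{q/2}$. Let $s_{j}$ be the point of $[-1,1]$ nearest to $X_{j,p}'v$. Then $|X_{j,p}'v-s_{j}|\leq|X_{j,p}'v|^{3}$ and $\phi(t)\geq s_{j}t-s_{j}^{2}/2$. For $|u|\leq2R$, it follows that
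\begin{align*}
&u'S_{J}-\sum_{j\in\tilde{J}}w_{j}\phi(X_{j,p}'u)\\
&\quad\leq u'(E[A]-A)v+\sum_{j\in\tilde{J}}w_{j}(X_{j,p}'u)(X_{j,p}'v-s_{j})+\frac{1}{2}\sum_{j\in\tilde{J}}w_{j}s_{j}^{2}\\
&\quad\lesssim|(A-E[A])v|+\|\X_{n,p}\|\Big(\sum_{j\in\tilde{J}}(X_{j,p}'v)^{6}\Big)^{1/2}+\Big(n\sum_{j\in\tilde{J}}(X_{j,p}'v)^{4}\Big)^{1/2}.
\end{align*}

For large $n$, the vector $v$ and the family $(w_{j},X_{j,p})_{j\in\tilde{J}}$ depend on observations at least $n/8$ apart. The quantities $|(A-E[A])v|^{2}$ and $\sum_{j\in\tilde{J}}(X_{j,p}'v)^{q}$, $q=4,6$, expand into $n^{O(1)}$ products. Each product consists of a function of $v$ and a function of that family, both with fourth moments $n^{O(1)}$. By \eqref{dav}, we may compute the expectations as if the two were independent, with an error $O(e^{-cn})$. Lemma \ref{lemMom} (iii) and (i) then give
\begin{align*}
E|(A-E[A])v|^{2}\lesssim p^{2},\qquad E\sum_{j\in\tilde{J}}(X_{j,p}'v)^{q}\lesssim n(p/n)^{q/2}.
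\end{align*}
On $\Omega_{n}$, the three terms in the preceding bound thus have second moments $O(p^{2})$, $O(p^{3}n^{-1}\log n)$ and $O(p^{2})$. Adding the bounds for the four intervals $J$ proves \eqref{fine}.

Now sum $p^{-2}E[\mathbb{K}_{n}(p)^{2}1_{\Omega_{n}}]$ over the distinct values $p=\min(2^{i},n)$. The values $p\leq n/\log n$ contribute $O(\log n)$ by \eqref{fine}. The others contribute $O(\sum n/p)=O(\log n)$ by \eqref{crude}. By monotonicity, $\max_{p\leq n}\mathbb{K}_{n}(p)/p=O_{p}(\sqrt{\log n})$, which is the second assertion.

Finally, let $p<p_{0}$. Extended by zeros to $\R^{p_{0}}$, every point of $\Theta_{p}$ has the form $\theta_{0}+u$ with $\delta_{0}\leq|u|\leq2R$, where $\delta_{0}>0$ is the modulus of the last coordinate of $\theta_{0}$. By \eqref{curv} and Lemma \ref{lemMom}, with probability tending to one,
\begin{align*}
\sumj w_{j}X_{j,p_{0}}X_{j,p_{0}}'\geq cnI,\qquad\sumj|X_{j,p_{0}}|^{3}\leq Cn.
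\end{align*}
The function $\phi$ increases with $|t|$ and satisfies $\phi(t)\geq t^{2}/2-|t|^{3}$. Shrinking $u$ to a length $\delta\leq\delta_{0}$ therefore gives
\begin{align*}
\sumj w_{j}\phi(X_{j,p_{0}}'u)\geq n(c\delta^{2}/2-BC\delta^{3}).
\end{align*}
For a small fixed $\delta$, this is a positive multiple of $n$. The linear term in \eqref{huber}, at order $p_{0}$, is $O_{p}(\sqrt{n})$ uniformly in $|u|\leq2R$. The last assertion follows. \qed

\end{document}
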